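# Finite integration time can make exponentially many inputs discriminable in subcritical networks with inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azizpour, Priesemann, Zierenberg and Levina count the input rates that can be told apart pairwise from a noisy, leaky readout of a spiking network. In their random excitatory network, this number $n_d$ grows with the integration time $T$ toward a ceiling of order $1/\sigma$, where $\sigma$ is the readout noise. Here we ask how large $n_d$ can be for the same neurons when the wiring is free and may include inhibition. We fix the error threshold and the fractions of input, output and hidden neurons. Let $\lambda<1$ bound the largest eigenvalue of the matrix of absolute weights, and put $\tau=1/(1-\lambda)$. We prove that the optimum for $N$ neurons is of order $N\sqrt\tau$, provided that $N$ is large, $\ln\tau\le N^c$, $\sigma\le c/\ln(N\tau)$ and $T\ln^2(1/\sigma)\le cN\tau$, for a small constant $c$. Thus $n_d$ can be exponential in $1/\sigma$, and we show that it cannot grow faster. The gain needs both inhibition and finite integration: $n_d=O(1/\sigma)$ for every excitatory network in this class, and for every network in it once $T\ge N\tau/\sigma^2$.

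---

Recurrent networks amplify weak stimuli, and the amplification grows as the largest eigenvalue of the connectivity approaches its critical value of one [1, 2]. Ensembles of differently tuned networks can widen the range of encoded stimuli further [3]. These results concern mean responses, which an observer can measure only by averaging for a long time.

Azizpour et al. [4] examined what remains when the averaging time is finite. Using the minimal discrimination error [5], they defined the number $n_d$ of discriminable inputs and computed it for a random excitatory network. They found that $n_d$ increases with the integration time, up to a ceiling set by the readout noise. At finite integration time it decreases near the critical point, where slow fluctuations blur the response. This leaves open which of these limits come from the neurons and the readout, and which from the wiring.

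In this work, we optimize over the wiring. For excitatory networks, we prove that the infinite-time ceiling is never exceeded. With inhibition, it can be exceeded exponentially, because slow fluctuations can themselves identify the input. Under conditions stated below, the upper and lower bounds match up to a constant factor in both the network size and the distance to criticality.

We use the neuron model of Ref. [4], with time measured in steps. There are $N$ binary neurons, an input set $I$ and an output set $O$. Given the current state $s(t)$, each neuron $i$ is independently activated at the next step with probability
$$
f\Big(\sum_j w_{ij}s_j(t)\Big),\qquad f(x)=\min\{1,\max\{0,x\}\}.
$$
Each neuron of $I$ is also activated, independently, with probability $p=1-e^{-h}$, where $h\in[0,\infty]$ is the input rate. If $A(t)$ is the active fraction of $O$, the observer receives
$$
o^T=a^T+\eta,\qquad a^T=(1-e^{-1/T})\sum_{t\ge0}e^{-t/T}A(-t),\qquad \eta\sim\mathcal N(0,\sigma^2).
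$$
Throughout, $T>0$ and $0<\sigma\le1/2$.

The weights may have either sign. We call a network *$\lambda$-subcritical* if the matrix $|W|=(|w_{ij}|)$ has spectral radius at most $\lambda\in[0,1)$, and we write
$$
\tau=\frac1{1-\lambda}.
$$
For excitatory networks, this spectral radius is the control parameter of Ref. [4]. Taking absolute values prevents cancellations from hiding strong feedback loops. Our first result says that such a network forgets its past within a time $N\tau$, however non-normal it is.

**Lemma 1.** *Run two copies of a $\lambda$-subcritical network from arbitrary states, with the same input spikes and random numbers. The expected time until they coincide is at most $N\tau$. This bound is attained for every $N$ and $\lambda$.*

In particular, the stationary state is unique. Let $P(o^T|h)$ be the stationary density of the readout. The minimal discrimination error is
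$$
\mathcal E(h,h')=\frac12\int\min\{P(o^T|h),P(o^T|h')\}\,do^T .
$$
Fix $\varepsilon\in(0,1/2)$. Following Ref. [4], $n_d$ is the largest number of rates in $(0,\infty)$ that, together with $h=0$ and $h=\infty$, have pairwise errors at most $\varepsilon$. It is zero if there is no such set.

Three limits apply to this number.

**Theorem 1.** *There is a constant $C$, depending only on $\varepsilon$, such that the following hold for every $\lambda$-subcritical network.*

*(a) Input limit:*
$$
n_d\le C\sqrt{N\,[\,N\tau+T\ln(1/\sigma)\,]} .
$$

*(b) Fluctuation limit. Let $\Sigma$ be the supremum over $h$ of the standard deviation of $a^T$. Then*
$$
n_d\le\frac C\sigma\,e^{C\Sigma/\sigma},\qquad \Sigma^2\le\min\{1,N\tau/T\}.
$$

*(c) Excitatory limit. Let $\bar a(h)$ be the mean output and $\Phi$ the standard normal distribution function. If all $w_{ij}\ge0$, then for every $T$,*
$$
\mathcal E(h,h')\ge\Phi\Big(-\frac{|\bar a(h)-\bar a(h')|}{2\sigma}\Big),
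\qquad
n_d\le\frac1{2\sigma\,\Phi^{-1}(1-\varepsilon)} .
$$

The lower bound on $\mathcal E$ in (c) is exactly the error at $T\to\infty$. The ceiling observed in Ref. [4] therefore holds for every subcritical excitatory wiring and every pair of inputs.

Part (b) leaves room for a different behavior, since the bound grows exponentially with the size of the fluctuations. Our main result shows that exponential growth occurs. We assume that each of $I\setminus O$, $O\setminus I$ and the complement of $I\cup O$ contains at least $\kappa N$ neurons, for a fixed $\kappa>0$. Independent random subsets of fixed densities in $(0,1)$ satisfy this with high probability.

**Theorem 2.** *There are constants $c,C>0$, depending only on $\varepsilon$ and $\kappa$, such that whenever*
$$
N\ge C,\qquad \ln\tau\le N^c,\qquad \sigma\le c,\qquad T\ln^2(1/\sigma)\le cN\tau, \tag{1}
$$
*some $\lambda$-subcritical network with the given sets $I$ and $O$ has*
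$$
n_d\ \ge\ c\,\min\big\{N\sqrt\tau,\ e^{c/\sigma}\big\}.
$$
*Its weights lie in $[-1,1]$, and each neuron is purely excitatory or purely inhibitory. No inhibitory synapse lies on a cycle, and both $W$ and $|W|$ have largest eigenvalue $\lambda$.*

*Moreover, each of the constructed inputs can be recognized by its own test of $o^T$. The test accepts that input with probability at least $1-\varepsilon$, and each of the others with probability at most $\varepsilon$.*

Let $n_d^*$ be the maximum of $n_d$ over all $\lambda$-subcritical wirings. Under (1), the two theorems give
$$
n_d^*\asymp\frac{N}{\sqrt{1-\lambda}}\quad\text{if }\ \sigma\le\frac c{\ln(N\tau)},
\qquad\qquad
\ln n_d^*\asymp\frac1\sigma\quad\text{otherwise}. \tag{2}
$$
Here $\asymp$ means equality up to factors depending on $\varepsilon$ and $\kappa$, and the second statement is for sufficiently small $\sigma$.

Equation (2) has two consequences. First, in its low-noise regime, the optimum at fixed $T$ grows as $(1-\lambda)^{-1/2}$ toward criticality. Second, longer integration can be very harmful. For $\sigma=c/\ln(N\tau)$, the optimum is of order $N\sqrt\tau$ up to $T$ of order $N\tau/(\ln\ln N\tau)^2$. By Theorem 1(b), it is only $O(\ln N\tau)$ once $T$ reaches order $N\tau\ln^2(N\tau)$.

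The network behind Theorem 2 works in two stages. It first estimates $p$ from order $N$ input neurons over order $N\tau$ steps, which separates order $N\sqrt\tau$ rates. It then lets its output wander slowly among a set of activity levels that depends on the estimate. The readout resolves only about $1/\sigma$ levels, but there are exponentially many sets of levels with small pairwise overlap. A short integration samples one member of the set, whereas a long one returns only its average.

The second stage is an identification code. Such codes, and their exponential advantage, are due to Ahlswede and Dueck [6]; see Ref. [7] for related explicit constructions and Ref. [8] for continuous channels. The packing argument in Theorem 1(b) is standard in that setting, and (a) is a counting limit of Berg–Purcell type [9]. Our contribution is to determine what a subcritical network can supply to these two arguments.

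For the upper bound, this is Lemma 1. Familiar spectral estimates of extinction and mixing times require symmetry or control of a matrix norm or eigenvector [10, 11]. Such control fails for directed cascades, whose linear gain can diverge with an arbitrarily high power of $\tau$ [12].

For the lower bound, we use the known ability of feedforward chains to extend memory [13, 14]. The difficulty is counting. Spiking counters [15] use feedback to update their stored value, while our loops must have gain below one. Holding a single bit for order $N\tau$ steps in a chain also takes order $N$ neurons. We therefore count without feeding any value back, and store only a few bits at the longest timescales. The resulting representation is related to modular and nested grid codes [16, 17], and we decode it by the doubling procedure used in phase estimation [18].

The exponential gain concerns discrimination and recognition. Naming the input from one value of $o^T$ remains limited to $O(1/\sigma)$ alternatives. The law $N\sqrt\tau$, however, also holds for naming when individual neurons are visible.

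**Corollary.** *Let the observer see the whole state $s(0)$, and keep the assumptions on $I$ and $O$. If $N\ge C$ and $\ln\tau\le N^c$, the largest number of inputs that can each be named with error at most $\varepsilon$, over all $\lambda$-subcritical networks, is $\asymp N\sqrt\tau$. For excitatory networks it is $O(N)$, uniformly in $\lambda$.*

These results describe the best possible wiring, which is engineered and changes with $\lambda$. The construction uses strong synapses and the exact saturation of $f$, and it needs the stimulus to stay constant for order $N\tau$ steps. Its constants are poor, so we claim no gain at the parameters simulated in Ref. [4]. We do not determine the constant in the exponent of (2), or the optimum for $T$ between the range in (1) and $N\tau/\sigma^2$.

To summarize, fluctuations never lower the discrimination error of a subcritical excitatory network below its infinite-time value. With inhibition, and under the conditions above, they let a readout with logarithmically many levels discriminate as many inputs, up to a constant factor, as an observer of the entire network.

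## Methods

*Conventions:* Let $d$ denote total variation distance and put $\delta=1-2\varepsilon$. Since $\mathcal E=(1-d)/2$, two inputs are discriminable exactly when their readouts have $d\ge\delta$. For jointly distributed $a,a'$ independent of $\eta$, convexity of $d$ gives
$$
d(a+\eta,a'+\eta)\le\mathbb E\Big[2\Phi\Big(\frac{|a-a'|}{2\sigma}\Big)-1\Big]\le\mathbb E\min\Big\{1,\frac{|a-a'|}\sigma\Big\}. \tag{3}
$$
We realize the dynamics with two independent uniform variables per neuron and step. One is compared with $f$ and, for input neurons, the other with $p$.

*Proof of Lemma 1:* Let $D_i(t)$ indicate that the copies differ at neuron $i$. Since $f$ is 1-Lipschitz,
$$
\mathbb E[D_i(t+1)\mid\text{past}]\le\sum_j|w_{ij}|D_j(t).
$$
Fix $\lambda'\in(\lambda,1)$. The row vector $v=\mathbf 1^\top\sum_{t\ge0}(|W|/\lambda')^t$ is positive and satisfies $v|W|\le\lambda'v$. Hence $V_t=\sum_iv_iD_i(t)$ obeys $\mathbb E[V_{t+1}\mid\text{past}]\le\lambda'V_t$.

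Order the neurons so that $v_1\le\dots\le v_N$, and put $U_k=v_1+\dots+v_k$, with $U_0=0$. Let $\Psi:[0,U_N]\to[0,N]$ interpolate linearly between the values $\Psi(U_k)=k$. Its successive slopes $1/v_k$ do not increase, so $\Psi$ is concave.

Suppose that $V_t\in(U_{k-1},U_k]$. The copies must then differ at some neuron of index at least $k$, so $V_t\ge v_k$. Concavity gives
$$
\mathbb E[\Psi(V_{t+1})\mid\text{past}]\le\Psi(V_t)-\frac{(1-\lambda')V_t}{v_k}\le\Psi(V_t)-(1-\lambda').
$$
Once $V_t=0$, it stays zero. Summing over $t$ and letting $\lambda'\downarrow\lambda$ yields
$$
\sum_{t\ge0}\mathbb P(V_t>0)\le N\tau. \tag{4}
$$

For equality, take $h=0$, $w_{ii}=\lambda$, $w_{ij}=1$ for $j<i$, and all other weights zero. Start one copy silent and the other fully active. At each step, the first active neuron falls silent with probability $1/\tau$, and all later neurons fire. The mean time to silence is $N\tau$. ∎

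*Proof of Theorem 1(a):* Put $t_1=\lceil8N\tau/\delta\rceil$ and $t_2=\lceil T\ln(8/(\delta\sigma))\rceil$. Couple the stationary network to a copy that is silent up to time $-t_1-t_2$. By Lemma 1, they coincide from time $-t_2$ onward with probability at least $1-\delta/8$. In that case their values of $a^T$ differ by at most $e^{-t_2/T}\le\delta\sigma/8$. By (3), their readout laws are within $\delta/4$.

The copy's readout depends on $h$ only through at most $m=N(t_1+t_2)$ independent Bernoulli$(p)$ variables. For two discriminable inputs, these product laws must therefore be at distance at least $\delta/2$.

Write $p=\sin^2\phi$ with $\phi\in[0,\pi/2]$. The product laws have Hellinger affinity $\cos^m(\phi-\phi')$, so their distance is at most
$$
\sqrt{1-\cos^{2m}(\phi-\phi')}\le\sqrt m\,|\phi-\phi'|.
$$
Discriminable inputs are thus separated by at least $\delta/(2\sqrt m)$ in $\phi$, and $n_d\le\pi\sqrt m/\delta$. ∎

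*Proof of Theorem 1(b):* Start two copies in independent stationary states and couple them as in Lemma 1. Since $A'(t)$ is independent of $A(0)$, and $A(t)$ of $A'(0)$,
$$
2\operatorname{Cov}(A(0),A(t))=\mathbb E[(A(0)-A'(0))(A(t)-A'(t))].
$$
The right side is at most $\mathbb P(V_t>0)$ in absolute value. By (4), the absolute covariances sum to at most $N\tau$ over all integer lags. The filter weights sum to one and are each at most $1/T$, so $\operatorname{Var}a^T\le N\tau/T$. Also $\Sigma\le1$, since $a^T\in[0,1]$.

Sort the inputs into at most $1+1/\sigma$ groups, with means in an interval of length $\sigma$ in each group. Within a group, clip $a^T$ to this interval enlarged by $\Sigma\sqrt{8/\delta}$ on both sides. By Chebyshev's inequality, this changes $a^T$ with probability at most $\delta/8$. Then round to a grid of spacing $\delta\sigma/8$. By (3), the two operations change the readout law by at most $\delta/4$.

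The rounded variables live on $S=O(1+\Sigma/\sigma)$ common points. Adding noise cannot increase $d$, so discriminable inputs give probability vectors at $\ell^1$ distance at least $\delta$. Open balls of radius $\delta/2$ around these vectors are disjoint and lie in the ball of radius $1+\delta/2$ in $\mathbb R^S$. Comparing volumes, each group contains at most $(1+2/\delta)^S$ discriminable inputs. ∎

*Proof of Theorem 1(c):* For $h<h'$, run both networks from silence with the same uniform variables. Nonnegative weights preserve the order $s(t)\le s'(t)$. In the stationary limit, this gives a coupling with $a^T\le a'^T$. Since $\Phi$ is concave on $[0,\infty)$, Eq. (3) and Jensen's inequality give
$$
d\le2\Phi\Big(\frac{\bar a(h')-\bar a(h)}{2\sigma}\Big)-1 .
$$
This is the claimed bound on $\mathcal E$. The means of discriminable inputs lie in $[0,1]$ and differ by at least $2\sigma\Phi^{-1}(1-\varepsilon)$, which bounds $n_d$. ∎

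*Parameters for Theorem 2:* Put
$$
\alpha=\varepsilon/8,\qquad\beta=\lceil73\alpha^{-1}\ln(1/\alpha)\rceil,\qquad\Lambda=\ln(N\tau).
$$
We will choose a small constant $\gamma\le\kappa$, then $c$ small, and finally $C$ large. Constants implied by $O(\cdot)$ below do not depend on $\gamma$ or $c$. By (1), we may assume that each of the finitely many powers of $\Lambda$ that occur is much smaller than $\gamma N$.

Let $r=\lfloor\gamma N/\Lambda^2\rfloor$, so that $r\ge\Lambda^2$. Choose powers of two $L_0$, $B_0$ and $M$ with
$$
\frac{r\tau}{12}<L_0\le\frac{r\tau}6,\qquad\Lambda^2\le B_0<2\Lambda^2,\qquad\frac{\gamma N}{48}<M\le\frac{\gamma N}{24}.
$$
Put $B=\beta B_0$ and $L=B_0L_0=2^J$. Then
$$
M\le\gamma N\tau/24\le L\le\gamma N\tau/3,\qquad J=O(\Lambda).
$$
The network will count the spikes of $M$ neurons over $L$ steps. Let $\Gamma$ be the least power of two that is at least $\sqrt{\beta ML/\alpha}$. It will bound the counting noise, and $\Gamma\ge M$.

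Let $k$ be the largest integer with
$$
2^k<\frac{ML}{8\Gamma}\qquad\text{and}\qquad k\le\frac{\kappa\alpha^{5/2}}{400\,\sigma}. \tag{5}
$$
Then $1\le k=O(\Lambda)$, and $n=2^k\ge c\min\{N\sqrt\tau,e^{c/\sigma}\}$. The inputs to be discriminated are those with
$$
p=p_x=\frac14+\frac x{2n},\qquad x=0,\dots,n-1.
$$

*Gates and coins:* Choose $M$ neurons of $I\setminus O$ as sensors and give them no incoming synapses. A neuron $u$ receives weight one from each sensor. For $p\ge1/4$, it fails to fire at a given step with probability at most $(3/4)^M$.

While $u$ fires, neurons with firing probabilities $f(y)$, $f(y+y')$ and $f(u-y)$ act as a relay, an OR gate and a NOT gate. A neuron with firing probability $f(qu)$ supplies independent coins of bias $q$. We use the standard fact that a function computable in polynomial time has Boolean circuits of polynomial size.

*Memory units:* A unit of length $\ell$ with $R$ copies has neurons $y_{i,j}$, where $1\le i\le R$ and $j\in\mathbb Z/\ell\mathbb Z$. It is controlled by two bits with $\mathrm{set}\le\mathrm{clear}$. The synaptic drive of $y_{i,j}$ is
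$$
\lambda y_{i,j-1}+\sum_{i'<i}y_{i',j-1}-R\cdot\mathrm{clear}+(R+1)\cdot\mathrm{set}\cdot\mathbf 1_{j=0}. \tag{6}
$$
The last two terms are delivered by $R$ and $R+1$ relays, so all weights lie in $[-1,1]$. The unit uses $O(\ell R)$ neurons.

A *write* is a step with $\mathrm{clear}=1$. It erases any previous state and, if $\mathrm{set}=1$, activates position $0$ in every copy. Until the next write, the active neurons are then the copies $i\ge i_0$ at a single position. The position advances by one at each step, and $i_0$ increases by one with probability $1/\tau$. We call such an increase a *loss*. Losses can be generated by independent Bernoulli$(1/\tau)$ variables, one per unit and step, which are ignored when the unit is not in such a state.

The last copy carries the pulse until $R$ losses have occurred. For $\ell=1$ it stores a bit. For $\ell>1$, after a write with $\mathrm{set}=1$, it shows the elapsed time modulo $\ell$.

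We say that a unit is *rated for $H$ steps* if
$$
R=\lceil6H/\tau+\Lambda^2\rceil .
$$
A binomial variable with mean at most $R/6$ reaches $R$ with probability at most $2^{-R}$. Hence any given $H$ consecutive steps contain $R$ losses with probability at most $2^{-\Lambda^2}$.

*Timing:* We connect gates and units in an acyclic circuit and describe it as if every element responded instantly. To implement this description, give each element a depth greater than those of its predecessors. Insert relays so that an element of depth $j$ shows at time $t+j$ its described value for time $t$. A value from the preceding step needs one additional relay. All output neurons receive the same depth. Since the process is stationary, their common delay does not affect the readout law.

*Clock:* A coin of bias $\alpha/(73L)$ triggers *restarts*. Each restart writes a one into a timer, which is a unit of length one with $Br$ copies. The number $e$ of silent neurons among its copies $r,2r,\dots,Br$ is the current *epoch*. Each of the epochs $0,\dots,B-1$ lasts for $r$ losses, unless another restart intervenes.

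By binomial tail bounds, the waiting time for $r$ losses lies in $[r\tau/6,6r\tau]\subset[L_0,72L_0]$, except with probability $2\cdot2^{-r}$.

To measure time exactly within an epoch, take one unit for each prime length up to $O(\Lambda)$. By Chebyshev's estimate for the product of primes, we can make the product of the lengths exceed $72L_0$, with total length $O(\Lambda^2)$. Rate these units for $72L_0$ steps, and write a one into each at every restart and every change of $e$. By the Chinese remainder theorem, a circuit of size $\Lambda^{O(1)}$ recovers the time $\theta'$ since the epoch began.

A step is a *tick* if $e<B$ and $\theta'<L_0$. Its number is $\theta=eL_0+\theta'$. If the epoch lengths lie in $[L_0,72L_0]$, the ticks after a restart are numbered consecutively $0,\dots,\beta L-1$. The first $L$ of them occur within $72L$ steps.

*Counter:* All additions are modulo $Q=16\Gamma$, with residues written using $\log_2Q$ binary digits. Let $S_0$ be the number of sensors firing at the current step. We use registers $X_0,\dots,X_J$, built from units of length one, and compute
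$$
S_{j+1}=S_j+X_j\pmod Q,\qquad 0\le j<J.
$$
Register $X_j$ is written at the ticks with $\theta\equiv2^j-1\pmod{2^{j+1}}$. It stores the leading $2(J-j)+5$ digits of $S_j$, or all digits if there are fewer. The omitted digits are read as zero. Information flows only toward larger $j$, so the circuit is acyclic.

Successive writes to $X_j$ are $2^{j+1}$ ticks apart. We therefore rate its units for $144(2^j+L_0)$ steps, which suffices when the epoch lengths lie in $[L_0,72L_0]$.

First ignore the truncation. By induction on $j$, at a tick with $\theta\equiv2^j-1\pmod{2^j}$, the value $S_j$ is the spike count of the last $2^j$ ticks modulo $Q$. Indeed, at the end of a block of $2^{j+1}$ ticks, $X_j$ holds the count of its first half and $S_j$ that of its second half. From tick $L-1$ onward, every $X_j$ thus holds the count of some block of $2^j$ ticks since the restart.

One truncation at level $i$ subtracts less than $\Gamma4^{-(J-i)}/2$. At most $2^{J-i}$ truncations at that level enter any stored value. Their total effect is at most
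$$
\frac\Gamma2\sum_{i\le J}2^{-(J-i)}\le\Gamma .
$$

Suppose now that every interval of ticks since the restart has a spike count within $\Gamma$ of its mean. Then there are integers $\tilde X_j\equiv X_j\pmod Q$ with
$$
|\tilde X_j-2^jMp|\le2\Gamma .
$$
It follows that $|\tilde X_0|\le3\Gamma<Q/2$ and $|\tilde X_{j+1}-2\tilde X_j|\le6\Gamma<Q/2$. A circuit can therefore recover these integers in turn. The representative of $X_0$ nearest to zero is $\tilde X_0$, and the representative of $X_{j+1}$ nearest to $2\tilde X_j$ is $\tilde X_{j+1}$.

By (5), the estimate $\hat p=\tilde X_J/(ML)$ satisfies
$$
|\hat p-p|\le\frac{2\Gamma}{ML}<\frac1{4n}. \tag{7}
$$
For $p=p_x$, rounding $\hat p$ to the grid returns $x$, and $\hat p<3/4$. For $p=1$, we have $\hat p>7/8$.

*Output code:* Identify $x$ with a vector in $\mathbb F_2^k$. Choose $b$ with $6/\alpha\le2^b<12/\alpha$, and a power of two $m$ with $k/\alpha\le m<2k/\alpha$. There are matrices $G_1,\dots,G_m\in\mathbb F_2^{b\times k}$ such that
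$$
\#\{\omega:G_\omega x=G_\omega x'\}\le\alpha m\qquad\text{for all }x\ne x'. \tag{8}
$$
To see this, choose them independently and uniformly. For a fixed nonzero difference $x-x'$, the count is binomial with mean at most $\alpha m/6$. It reaches $\alpha m$ with probability at most $2^{-\alpha m}\le2^{-k}$, and there are only $2^k-1$ nonzero differences.

Put $t_s=\lceil T\ln(1/\sigma)\rceil$, which is at most $L$ by (1). A register rated for $\beta t_s$ steps holds a seed $\omega\in\{1,\dots,m\}$. It is rewritten with fresh fair coins whenever an independent coin of bias $\alpha/t_s$ fires.

A circuit computes the symbol $(\omega,G_\omega x)$ from the seed and the rounded estimate. Number the $Z=m2^b\le24k/\alpha^2$ symbols from $1$ to $Z$. The neurons of $I\cap O$ are kept active by $u$. For symbol number $z$, the circuit also activates
$$
z\,\big\lfloor|O\setminus I|/(Z+1)\big\rfloor
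$$
neurons of $O\setminus I$. If $\hat p>7/8$, it activates all of them instead. By (5), these $Z$ activity levels and the levels $0$ and $1$ are mutually separated by at least
$$
\frac\kappa{4Z}>\frac{4\sigma}{\sqrt\alpha}. \tag{9}
$$

*Size and spectrum:* A balanced tree of adders computes $S_0$. Its $j$th level has $M/2^j$ adders, each using $j^{O(1)}$ neurons including relays, so it costs $O(M)$ neurons. The timer costs $O(Br)=O(\gamma N)$. The prime-length units cost $O(\Lambda^2(r+\Lambda^2))=O(\gamma N+\Lambda^4)$. The counter registers cost
$$
O\Big(\sum_{j=0}^J(J-j+1)\Big[\frac{2^j+L_0}\tau+\Lambda^2\Big]\Big)
=O\Big(\frac{L+\Lambda^2L_0}\tau+\Lambda^4\Big)=O(\gamma N+\Lambda^4).
$$
Since $m\le1/\sigma$ and $m=O(\Lambda)$, the seed costs $O(T\ln^2(1/\sigma)/\tau+\Lambda^3)=O(cN+\Lambda^3)$. All remaining gates and relays number $\Lambda^{O(1)}$.

To give each neuron a single sign, let the circuit read sensors, coins and units through relays. Negative weights then originate only from gates and relays. These are deterministic, so each can be given an inhibitory twin with the same incoming weights, which takes over its negative synapses. This changes the size by a constant factor.

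For $\gamma$ and $c$ small and $N$ large, everything fits into the $\kappa N$ neurons outside $I\cup O$. Unused neurons are left unconnected. The only directed cycles are the individual copies within the units. They are disjoint, and all their weights equal $\lambda$. Both $W$ and $|W|$ are therefore block triangular, with diagonal blocks that are zero or $\lambda$ times a cyclic permutation. Both have largest eigenvalue $\lambda$.

*Error probability:* Let $p$ be one of the $p_x$ or $p=1$, and observe at time zero. Consider the preceding $\beta L$ steps, extended by the circuit delays. This window has length $O(N\tau)$.

Define the coins from their underlying uniform variables, as if $u$ always fired. Define the epochs and ticks after the last restart from the timer's loss variables, as if no further restart occurred. These objects are independent of the sensor spikes. We require five events.

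1. Within the window, $u$ always fires and no rated unit has $R$ losses within its rated duration. Also, the $B$ epochs after the last restart have lengths in $[L_0,72L_0]$. For large $N$, the failure probability is at most
$$
O(N\tau)\big[(3/4)^M+N2^{-\Lambda^2}\big]+2B\,2^{-r}\le\alpha .
$$
2. The time since the last restart lies in $[73L,\beta L)$. The failure probability is at most $\alpha+e^{-\alpha\beta/73}\le2\alpha$.
3. The time since the seed was last written lies in $[t_s,\beta t_s)$. The failure probability is at most $\alpha+e^{-\alpha\beta}\le2\alpha$.
4. Every interval of ticks after the last restart has a spike count within $\Gamma$ of its mean. Given the tick times, the counts are at most $\beta L$ independent Binomial$(M,p)$ variables. By Kolmogorov's inequality, all centered partial sums are at most $\Gamma/2$ in absolute value, except with probability $\beta ML/\Gamma^2\le\alpha$.
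5. The readout noise satisfies $|\eta|\le\sigma/\sqrt\alpha$. The failure probability is at most $\alpha$.

All five hold with probability at least $1-7\alpha$. In that case, every stored value used in the last $t_s$ steps was written within the window and has been retained. The state before the window is therefore irrelevant. Equation (7) holds throughout those $t_s$ steps, and the seed is constant during them.

The output activity thus stays at the correct level for $t_s$ steps. The readout $o^T$ differs from this level by at most $e^{-t_s/T}+|\eta|\le2\sigma/\sqrt\alpha$. By (9), rounding $o^T$ to the nearest level recovers the symbol $(\omega,G_\omega x)$ if $p=p_x$, and the level $1$ if $p=1$. For $h=0$, the stationary network is silent, and rounding gives $0$ with probability at least $1-\alpha$.

The test for input $x$ accepts when the rounded readout is a symbol of the form $(\omega,G_\omega x)$. Under $p_x$, it accepts with probability at least $1-7\alpha$. Under another grid input, it accepts with probability at most $7\alpha+\alpha=\varepsilon$, by (8) and because the drawn seed is uniform. Under $h=0$ or $h=\infty$, it accepts with probability at most $7\alpha$.

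Rounding also separates $h=0$ from $h=\infty$. All pairwise errors are therefore at most $\varepsilon$, so $n_d\ge n$. This proves Theorem 2. ∎

*Naming the input:* Every readout density is bounded by the envelope $\sup_{a\in[0,1]}\varphi_\sigma(\,\cdot-a)$, where $\varphi_\sigma$ is the density of $\eta$. The envelope has integral $1+1/(\sigma\sqrt{2\pi})$. If $n$ disjoint decision regions each have probability at least $1-\varepsilon$ under their own input, then $n(1-\varepsilon)$ is at most this integral. This is the $O(1/\sigma)$ limit stated in the main text.

For the Corollary, inputs that can be named from $s(0)$ have state laws at pairwise distance at least $\delta$. The proof of Theorem 1(a), with $t_2=0$, bounds their number by $O(N\sqrt\tau)$. For the lower bound, use the network of Theorem 2 with $\sigma=c/\Lambda$ and $T=1$. The $k$ neurons carrying the rounded estimate display $x$ with probability at least $1-\varepsilon$.

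For excitatory networks, the monotone coupling bounds the distance between the state laws at $h<h'$ by the difference of the mean numbers of active neurons. Along an increasing sequence of inputs, these differences sum to at most $N$. Hence at most $1+N/\delta$ inputs can be named. ∎
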